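# CURVELET SHRINKAGE FOR NOISY RADON DATA: A SHORT PROOF OF THE 4/5 LAW

Claude

*Autonomous unpublished manuscript*

We revisit the recovery of a planar image from its Radon transform, observed in white noise of level $\varepsilon$. The image is supported in the unit square and is $C^2$ on either side of the boundary of a star-shaped set with bounded curvature. Candès and Donoho showed that soft thresholding of curvelet coefficients has mean squared error $O(\varepsilon^{4/5}\log(1/\varepsilon))$, uniformly over a class of such images. Their proof, like the later one for shearlets, imports a theorem on optimally sparse approximation.

We show that this theorem is not needed. A bound on the $\ell^1$ norm of the thresholded coefficients at each scale is enough, and it follows from integration by parts in the direction of the edge. This gives a short, self-contained proof for the same estimator and the same class, with the smaller bound $O(\varepsilon^{4/5}(\log(1/\varepsilon))^{2/5})$.

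*AMS subject classifications.* Primary 62G20, 62C20; secondary 42C40, 44A12.

*Key words and phrases.* Radon transform, edge, curvelets, ridgelets, soft thresholding, white-noise model.

## 1. Introduction.

Suppose that an image $f$ is seen only through noisy measurements of its line integrals,

$$Y(dt\,d\theta)=Rf(t,\theta)\,dt\,d\theta+\varepsilon W(dt\,d\theta),\qquad t\in\mathbf R,\ \theta\in[0,2\pi).\tag{1.1}$$

Here $Rf(t,\theta)$ is the integral of $f$ over the line $x\cdot u_\theta=t$, where $u_\theta=(\cos\theta,\sin\theta)$, and $W$ is Gaussian white noise. Inverting $R$ amplifies the noise at high frequencies, and these are the frequencies needed to resolve an edge.

**1.1. *The 4/5 law.*** Candès and Donoho [2] estimate $f$ by thresholding its noisy curvelet coefficients. Their main result, Theorem 6 of [2], concerns a class $\mathcal E^2(A)$ of images with one star-shaped edge, defined in Section 3.1. It states that

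$$\sup_{f\in\mathcal E^2(A)}E\|\hat f-f\|_2^2\le C\varepsilon^{4/5}\log(1/\varepsilon).\tag{1.2}$$

We give a new proof of (1.2) for their estimator. It lowers the power of the logarithm to $2/5$.

**1.2. *Earlier proofs.*** The decisive step in [2] is a weak-$\ell^{2/3}$ estimate: at each scale, $O(t^{-2/3})$ coefficients exceed $t$. This is quoted from the manuscript [1]. A further seven lemmas, including a second estimate from [1], control the coefficients that the estimator discards. Colonna, Easley, Guo and Labate [4] later obtained the bound (1.2) for a shearlet estimator. Their frame is simpler, but their analysis draws on the corresponding sparsity theorem of Guo and Labate [12].

The difficulty lies in these sparsity theorems. The proofs in [3, 11, 12] divide the image into smooth fragments and edge fragments, and study the Fourier transform of an edge fragment in detail. Kutyniok and Lim [14] work in the spatial domain with compactly supported shearlets. They treat the smooth part separately, distinguish cases by the slope of the edge, bound individual coefficients and then count them. Later work, such as [15, 17], uses these theorems as input.

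**1.3. *Sums in place of counts.*** Put $n=2^s$. Curvelets at scale $s$ live at frequency about $n^2$, and their coefficients $\alpha_\mu$ are observed with noise of size at most about $n\varepsilon$. We shall prove that the coefficients thresholded at this scale obey

$$\sum\alpha_\mu^2\le Cn^{-2},\qquad \sum|\alpha_\mu|\le Cn^{-1/2}.\tag{1.3}$$

Since $\min(\alpha^2,t^2)\le t|\alpha|$, it follows that

$$\sum\min(\alpha_\mu^2,n^2\varepsilon^2)\le C\min(n^{-2},\,\varepsilon n^{1/2}).$$

The sum of the right-hand side over dyadic $n$ is $O(\varepsilon^{4/5})$. So (1.3) already gives the right exponent.

The advantage of $\ell^1$ is that the sum over positions can be taken under the integral sign, using only the boundedness of $\sum_k|\eta(t-k)|$ for a Schwartz function $\eta$. We never need to know which coefficients are large. Two facts then suffice.

1. The $\ell^1$ norm of the ridgelet coefficients of a windowed function, at one ridge scale, is controlled by the $L^1$ norms of the function and of its second derivative in *any one* direction (Lemma 1).
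2. For the filtered image, these norms are small if the direction is that of the nearest tangent to the edge (Lemma 2).

The same argument covers every dyadic square, whether or not it meets the edge. The edge is never straightened or written as a graph.

**1.4. *Related ideas.*** The frame, the estimator and the division of the risk into processed and neglected coefficients come from [2], which builds on the wavelet–vaguelette method [6]. Localizing to squares of side $1/n$ and comparing directions with a tangent is common to the sparsity proofs above. Our thresholding inequality is a standard variant of those in [5, 8], and the passage from $\ell^p$ bounds to risk bounds is classical [9].

The model for (1.3) is the familiar levelwise $\ell^1$ bound for wavelet coefficients of functions of bounded variation. Donoho and Kutyniok [10] study $\ell^1$ norms of curvelet coefficients of filtered curve singularities, by microlocal methods and for another purpose. The divergence theorem is a standard tool for transforms of indicator functions; see [13] for shearlets. The bounds (1.3) are themselves consequences of the deeper estimates quoted in [2]. What we contribute is their direct proof, and the resulting proof of (1.2).

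**1.5. *Contents.*** Section 2 defines the frame. Section 3 proves (1.3), and Section 4 deduces the main result, with routine tail estimates left to the Appendix. Sections 5 and 6 are not needed for the main result. They give the companion lower bound and an extension to other curvelet systems.

We write $Q_0=[0,1]^2$ and $\hat g(\xi)=\int g(x)e^{-2\pi ix\cdot\xi}dx$; on $f$ and $\alpha_\mu$, a hat denotes an estimator. Constants implied by $\lesssim$ and $\asymp$ depend only on $A$, on the fixed ingredients of the frame, and on the exponent $p$ where one appears.

## 2. Curvelet construction.

We recall the inhomogeneous frame of [2, Sections 2 and 7.1].

**2.1. *Ridgelets.*** Let $\psi$ be the Meyer wavelet. It is a real Schwartz function with $\psi(1-t)=\psi(t)$, and $\hat\psi$ is supported in $1/3\le|\omega|\le4/3$. Let $\psi^+$ be the Schwartz function with Fourier transform $|\omega|^{1/2}\hat\psi(\omega)$.

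Let $v^e_{i,\ell}$, $0\le\ell<2^i$, be the periodized Meyer scaling functions ($e=0$) and wavelets ($e=1$), normalized in $L^2[0,2\pi)$. For smooth periodic $F$,

$$\sum_\ell|\langle F,v^e_{i,\ell}\rangle|\lesssim 2^{i(1/2-p)}\|F^{(p)}\|_1,\tag{2.1}$$

where $p=0$ if $e=0$, and $p$ is any nonnegative integer if $e=1$. For $p=0$ this holds because $\sum_\ell|v^e_{i,\ell}|\lesssim2^{i/2}$. For $p>0$, first integrate by parts, using that $\psi$ is the $p$th derivative of a Schwartz function.

Fix an integer $i_0\ge1$. A ridgelet index is $\lambda=(j,k,i,\ell,e)$, where $j,k\in\mathbf Z$, $0\le\ell<2^{i-1}$ and $i\ge\max(i_0,j)$, with equality if $e=0$. The ridgelet $\rho_\lambda$ is defined by

$$\langle g,\rho_\lambda\rangle=\langle F_{j,k},v^e_{i,\ell}\rangle,\qquad F_{j,k}(\theta)=\int g(x)\,2^j\psi^+(2^jx\cdot u_\theta-k)\,dx.\tag{2.2}$$

Its Fourier transform is supported in $\Xi_j=\{2^j/3\le|\xi|\le2^{j+2}/3\}$.

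The $\rho_\lambda$ form an orthonormal basis of $L^2(\mathbf R^2)$ [7]. We need only their Parseval identity, which is quickly checked. For fixed $\theta$, the $F_{j,k}(\theta)$ are the wavelet coefficients of the function with Fourier transform $|\omega|^{1/2}\hat g(\omega u_\theta)$. Hence $\sum_{j,k}\|F_{j,k}\|_2^2=2\|g\|_2^2$. Now expand each $F_{j,k}$ in the periodic wavelet basis. Since $F_{j,k}(\theta+\pi)=F_{j,-1-k}(\theta)$, the indices $\ell<2^{i-1}$ carry half of the total.

**2.2. *Subband filters.*** Let $\Phi,\Psi$ be real, even Schwartz functions on $\mathbf R^2$ with

$$\hat\Phi(\xi)^2+\sum_{s\ge0}\hat\Psi(4^{-s}\xi)^2=1,$$

where $\hat\Psi$ has compact support not containing $0$. Always writing $n=2^s$, put

$$\Psi_s(x)=n^4\Psi(n^2x),\qquad D_sf=\Psi_s*f.$$

Let $\phi$ be the bivariate Lemarié–Meyer scaling function, and let $J$ be a finite set of integers. The estimator will use the ridge scales $j\in s+J$. The filters must match these choices in two respects:

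- (a) $\hat\Phi$ is supported in $[-1/3,1/3]^2$, where $\hat\phi=1$;
- (b) $J$ contains every $d$ for which $\Xi_d$ meets the support of $\hat\Psi$.

The argument of [2] relies on the same two properties, in its Section 7.1 and Lemma 11. We make them explicit because the numerical passbands depend on the normalization of the Fourier transform. The choice $J=\{-2,\dots,4\}$ of [2] satisfies (b) when $\hat\Psi$ is supported in $|\xi|>1/6$.

**2.3. *The frame.*** Let $w$ be smooth and supported in $[-1,1]^2$, with $\sum_{q\in\mathbf Z^2}w^2(x-q)=1$. Given a coarsest scale $s_0\ge0$, the curvelets $\gamma_\mu$ are of two kinds:

$$\begin{aligned}\gamma_q&=4^{s_0}(\Phi*\phi)(4^{s_0}\cdot-q),&&q\in\mathbf Z^2,\\ \gamma_{s,q,\lambda}&=D_s\big[n\,(w\rho_\lambda)(n\cdot-q)\big],&&s\ge s_0,\ q\in\mathbf Z^2.\end{aligned}$$

We call them coarse and fine, and assign scale $s_0$ to the coarse ones. Write $\alpha_\mu=\langle f,\gamma_\mu\rangle$. A change of variables gives

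$$\alpha_{s,q,\lambda}=n^{-1}\langle wh_q,\rho_\lambda\rangle,\qquad h_q(x)=(D_sf)\big((x+q)/n\big),\tag{2.3}$$

and therefore

$$\sum_\lambda\alpha_{s,q,\lambda}^2=\int w^2(nx-q)\,|D_sf(x)|^2dx.\tag{2.4}$$

The fine coefficients at scale $s$ thus have energy $\|D_sf\|_2^2$. By (a) and the sampling theorem, the coarse coefficients have the energy of $f$ filtered by $\hat\Phi(4^{-s_0}\xi)$. So $\sum\alpha_\mu^2=\|f\|_2^2$ for all $f\in L^2$. As for any Parseval frame,

$$f=\sum\alpha_\mu\gamma_\mu,\qquad\Big\|\sum c_\mu\gamma_\mu\Big\|_2^2\le\sum c_\mu^2.\tag{2.5}$$

## 3. Sparsity in $\ell^1$.

**3.1. *Images with an edge.*** The class $\mathcal E^2(A)$ consists of the functions $f=f_1+f_21_B$ of the following form. The $f_i$ are supported in $Q_0$ and have $C^2$ norm at most $A$. The set $B\subset[1/10,9/10]^2$ is

$$B=\{x_0+tu_\theta:0\le t\le r(\theta)\},$$

where $r$ is $2\pi$-periodic, $1/10\le r\le1/2$, and $r'$ is Lipschitz with constant $A$.

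We use two properties of the closed $C^1$ curve $\Gamma=\partial B$ and its outer unit normal $\nu$:

$$\operatorname{length}(\Gamma)\lesssim1,\qquad|\nu(y)-\nu(y')|\lesssim|y-y'|.\tag{3.1}$$

Indeed, $r'$ vanishes somewhere, so $|r'|\le2\pi A$. The normal vector $ru_\theta-r'u_\theta^\perp$ is then Lipschitz in $\theta$, and has length at least $1/10$. Finally, $\theta$ modulo $2\pi$ is a Lipschitz function of $y\in\Gamma$, because $|y-x_0|\ge1/10$.

**THEOREM 1.** *For $f\in\mathcal E^2(A)$ and every fine scale $s$,*

$$\sum_{q,\lambda}\alpha_{s,q,\lambda}^2\lesssim2^{-2s},\qquad\sum_q\ \sum_{\lambda:\,j\in s+J}|\alpha_{s,q,\lambda}|\lesssim2^{-s/2}.$$

The proof rests on two lemmas about the quantity

$$\|h\|_\tau=\int_{|x|\le2}\big(|h|+|\partial_\tau^2h|\big)\,dx,$$

where $\tau$ is a unit vector and $\partial_\tau=\tau\cdot\nabla$. If $g$ is the product of $h$ with a fixed smooth function supported in $[-1,1]^2$, then

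$$\|g\|_1+\|\partial_\tau^2g\|_1\lesssim\|h\|_\tau.\tag{3.2}$$

This follows from the Leibniz rule and the elementary inequality $\int_I|h'|\lesssim\int_I(|h|+|h''|)$. We apply the latter on the chords $I$ of the disc $|x|\le2$ that are parallel to $\tau$ and meet $[-1,1]^2$; their lengths lie between 2 and 4.

**3.2. *A ridgelet inequality.***

**LEMMA 1.** *For every smooth $h$, unit vector $\tau$ and integer $j\ge\min J$,*

$$\sum_{k,i,\ell,e}|\langle wh,\rho_{j,k,i,\ell,e}\rangle|\lesssim2^{j/2}\|h\|_\tau.$$

PROOF. Put $m=2^j$ and

$$T_k[g,\eta](\theta)=\int g(x)\,m\,\eta(mx\cdot u_\theta-k)\,dx.$$

For a fixed Schwartz function $\eta$, summing under the integral gives $\sum_k|T_k[g,\eta]|\lesssim m\|g\|_1$.

Let $g$ be as in (3.2), and let $\eta$ be $\psi^+$ or its derivative. Since $\hat\eta$ vanishes near $0$, we have $\eta=\zeta''$ for a Schwartz function $\zeta$. Two integrations by parts give

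$$\big(1+m^2(\tau\cdot u_\theta)^2\big)\,T_k[g,\eta]=T_k[g,\eta]+T_k[\partial_\tau^2g,\zeta].$$

Hence, by (3.2),

$$\sum_k\|T_k[g,\eta]\|_{L^1(d\theta)}\lesssim\|h\|_\tau\int_0^{2\pi}\frac{m\,d\theta}{1+m^2\cos^2\theta}\le2\pi\|h\|_\tau.\tag{3.3}$$

The functions in (2.2) for $wh$ are $F_{j,k}=T_k[wh,\psi^+]$, and

$$m^{-1}F_{j,k}'=\cos\theta\;T_k[x_2wh,(\psi^+)']-\sin\theta\;T_k[x_1wh,(\psi^+)'].$$

Apply (2.1) with $p=e$ and sum over $i$, noting that $2^{\max(i_0,j)}\asymp m$. The sum in the lemma is then at most a constant times

$$m^{1/2}\sum_k\big(\|F_{j,k}\|_1+m^{-1}\|F_{j,k}'\|_1\big),$$

which is $\lesssim m^{1/2}\|h\|_\tau$ by (3.3). □

**3.3. *Smoothness along the edge.***

**LEMMA 2.** *Let $f\in\mathcal E^2(A)$ and $s\ge0$. Let $\tau_q$ be a unit tangent to $\Gamma$ at a point $y_q\in\Gamma$ nearest to $q/n$. Then*

$$\|D_sf\|_1\lesssim n^{-2},\qquad\sum_{q\in\mathbf Z^2}\|h_q\|_{\tau_q}\lesssim1.$$

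PROOF. The distributional gradient of $f$ is the function $\nabla f_1+1_B\nabla f_2$, minus $f_2\nu$ times arc length on $\Gamma$. Its total mass is $\lesssim1$, so $\|f(\cdot-y)-f\|_1\lesssim|y|$. Since $\int\Psi_s=0$,

$$\|D_sf\|_1\lesssim\int|y|\,|\Psi_s(y)|\,dy\lesssim n^{-2}.$$

Next fix $q$ and a point $x$ in the disc $\Delta_q=\{|x-q/n|\le2/n\}$. Put $\tau=\tau_q$ and $K(y)=\Psi_s(x-y)$. Along $\Gamma$, write $\tau=a\nu+b\nu^\perp$. The divergence theorem gives

$$\partial_\tau^2D_sf(x)=\int f\,\partial_\tau^2K=\int\big(\partial_\tau^2f_1+1_B\partial_\tau^2f_2\big)K+\int_\Gamma a\,\big(f_2\,\partial_\tau K-K\,\partial_\tau f_2\big).$$

On $\Gamma$ we have $\partial_\tau K=a\,\partial_\nu K+b\dot K$, where the dot is the derivative in arc length. By (3.1), $abf_2$ has Lipschitz constant $\lesssim1$. Integration by parts around the closed curve therefore gives $|\int_\Gamma abf_2\dot K|\lesssim\int_\Gamma|K|$. Thus

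$$|\partial_\tau^2D_sf(x)|\lesssim\int_{Q_0}|K|+\int_\Gamma\big(|K|+a^2|\nabla K|\big).\tag{3.4}$$

The gradient costs a factor $n^2$, and $a^2$ cancels it. Indeed, $a(y_q)=0$, so for $y\in\Gamma$, by (3.1) and the choice of $y_q$,

$$|a(y)|\lesssim|y-y_q|\le2|y-q/n|\le2|x-y|+4/n\lesssim n^{-1}(1+n^2|x-y|).$$

Also $|K(y)|+n^{-2}|\nabla K(y)|\lesssim n^4(1+n^2|x-y|)^{-5}$. So (3.4) yields

$$|\partial_{\tau_q}^2D_sf(x)|\lesssim M(x):=(|\Psi_s|*1_{Q_0})(x)+\int_\Gamma\frac{n^4\,|dy|}{(1+n^2|x-y|)^3}.$$

The function $M$ does not depend on $q$, and $\|M\|_1\lesssim1$ by Fubini's theorem. Since the discs $\Delta_q$ have bounded overlap,

$$\sum_q\|h_q\|_{\tau_q}=\sum_q\int_{\Delta_q}\big(n^2|D_sf|+|\partial_{\tau_q}^2D_sf|\big)\lesssim n^2\|D_sf\|_1+\|M\|_1\lesssim1.\qquad\square$$

PROOF OF THEOREM 1. By (2.4), the first sum is $\|D_sf\|_2^2\le\|D_sf\|_\infty\|D_sf\|_1\lesssim n^{-2}$. By (2.3) and the two lemmas, the second is $\lesssim n^{-1}n^{1/2}\sum_q\|h_q\|_{\tau_q}\lesssim n^{-1/2}$. □

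## 4. Main result.

**4.1. *The set $\mathcal N(\varepsilon)$.*** For $0<\varepsilon\le1/2$, let $s_0$ and $s_1$ be the largest integers with

$$2^{s_0}\le\varepsilon^{-2/15},\qquad2^{s_1}\le\varepsilon^{-2/5}.$$

The set $\mathcal N(\varepsilon)$ contains the coarse indices $q$ for which the square $4^{-s_0}(q+Q_0)$ is at distance at most $2^{1-s_0}$ from $Q_0$. It also contains the fine indices $(s,q,\lambda)$ for which:

- (i) $s_0\le s\le s_1$;
- (ii) the square $2^{-s}(q+Q_0)$ is at distance at most $2^{1-s}$ from $Q_0$;
- (iii) $j\in s+J$, $|k|\le2^{j+1}$ and $i<j+s$.

This is the set of [2, Section 7.2], read as the proofs there require. The printed inequalities (7.2) are reversed, distance means the gap between two sets, and coarse squares have side $4^{-s_0}$, as in Section 7.1 of that paper.

There are $O(2^{4s_0})$ coarse indices in $\mathcal N(\varepsilon)$, and $O(2^{5s})$ fine ones at scale $s$. Hence

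$$N:=\#\mathcal N(\varepsilon)\lesssim\varepsilon^{-2}.$$

The next lemma uses only the rapid decay of Schwartz functions. It is proved in the Appendix.

**LEMMA 3.** *Let $f$ be supported in $Q_0$, with $|f|\le2A$. The coarse coefficients outside $\mathcal N(\varepsilon)$ have energy $\lesssim2^{-6s_0}$. The fine coefficients at scale $s$ that violate* (ii) *or* (iii) *have energy $\lesssim2^{-6s}$.*

Together with the first bound of Theorem 1, this gives, for $f\in\mathcal E^2(A)$,

$$\sum_{\mu\notin\mathcal N(\varepsilon)}\alpha_\mu^2\lesssim2^{-6s_0}+2^{-2s_1}\lesssim\varepsilon^{4/5}.\tag{4.1}$$

**4.2. *The estimator.*** Let $U_\mu(t,\theta)$ have Fourier transform $\frac12|\omega|\hat\gamma_\mu(\omega u_\theta)$ in the variable $t$. The Fourier transform of $Rg(\cdot,\theta)$ is $\hat g(\omega u_\theta)$. So Plancherel's theorem in polar coordinates gives

$$\iint Rf\,U_\mu\,dt\,d\theta=\alpha_\mu,\qquad\|U_\mu\|_2^2=\frac12\int|\xi|\,|\hat\gamma_\mu(\xi)|^2d\xi\lesssim4^s.$$

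The last step uses $\|\gamma_\mu\|_2\le1$, and that $|\xi|\lesssim4^s$ on the support of $\hat\gamma_\mu$. The empirical coefficients $y_\mu=\int U_\mu\,dY$ are therefore Gaussian, with mean $\alpha_\mu$ and standard deviation

$$\sigma_\mu=\varepsilon\|U_\mu\|_2\lesssim2^s\varepsilon.$$

Put $\delta(y,t)=\operatorname{sgn}(y)(|y|-t)_+$, $L=\sqrt{2\log N}$ and $t_\mu=L\sigma_\mu$. The estimator (7.6) of [2] is

$$\hat f=\sum_{\mu\in\mathcal N(\varepsilon)}\hat\alpha_\mu\gamma_\mu,\qquad\hat\alpha_\mu=\delta(y_\mu,t_\mu).\tag{4.2}$$

**4.3. *Analysis of the risk.*** If $|z|\le t$, then $\delta(\alpha+z,t)$ lies between $0$ and $\alpha$, and within $2t$ of $\alpha$. Since $\delta(\cdot,t)$ is 1-Lipschitz, for every $z$ we have

$$|\delta(\alpha+z,t)-\alpha|\le\min(|\alpha|,2t)+(|z|-t)_+.$$

For a standard normal variable $Z$,

$$E(|Z|-L)_+^2=\sqrt{2/\pi}\int_0^\infty z^2e^{-(z+L)^2/2}dz\le e^{-L^2/2}=1/N.$$

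Hence $E(\hat\alpha_\mu-\alpha_\mu)^2\le8\min(\alpha_\mu^2,t_\mu^2)+2\sigma_\mu^2/N$. By (2.5),

$$E\|\hat f-f\|_2^2\le8\sum_{\mathcal N(\varepsilon)}\min(\alpha_\mu^2,t_\mu^2)+2\max_{\mathcal N(\varepsilon)}\sigma_\mu^2+\sum_{\mu\notin\mathcal N(\varepsilon)}\alpha_\mu^2.$$

The second term is $\lesssim4^{s_1}\varepsilon^2\le\varepsilon^{6/5}$. The third is $\lesssim\varepsilon^{4/5}$ by (4.1).

For the first term, put $\bar\varepsilon=\varepsilon\sqrt{\log(1/\varepsilon)}$, so that $t_\mu\lesssim2^s\bar\varepsilon$. The coarse indices contribute $\lesssim2^{6s_0}\bar\varepsilon^2\le\varepsilon^{6/5}\log(1/\varepsilon)$. By Theorem 1 and the inequality $\min(\alpha^2,t^2)\le t|\alpha|$, the fine indices contribute at most a constant times

$$\sum_s\min\big(2^{-2s},\ \bar\varepsilon\,2^{s/2}\big)\lesssim\bar\varepsilon^{4/5}.$$

Here we have summed two geometric series that meet at $2^s=\bar\varepsilon^{-2/5}$. We have arrived at the following theorem, which contains (1.2).

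**THEOREM 2.** *In the model* (1.1)*, let $\hat f$ be the estimator* (4.2)*, built on the frame of Section 2. For $0<\varepsilon\le1/2$,*

$$\sup_{f\in\mathcal E^2(A)}E\|\hat f-f\|_2^2\le C\,\varepsilon^{4/5}\big(\log(1/\varepsilon)\big)^{2/5},$$

*where $C$ depends only on $A$ and the fixed ingredients of Section 2.*

## 5. Lower bounds.

For completeness we also prove Theorem 7 of [2], which shows that the exponent $4/5$ is optimal. The hypercube is the one used there. We shorten the rest by a chord estimate and Assouad's lemma.

**THEOREM 3** (Candès and Donoho). *For $A>0$ and $0<\varepsilon\le1/2$, every estimator $\tilde f$ in the model* (1.1) *obeys*

$$\sup_{f\in\mathcal E^2(A)}E\|\tilde f-f\|_2^2\gtrsim\varepsilon^{4/5}\big(\log(1/\varepsilon)\big)^{-2/5}.$$

PROOF. Fix a nonzero $\chi\in C_0^\infty(0,2\pi)$ with $0\le\chi\le1/10$ and $|\chi''|\le A$. For $\beta\in\{0,1\}^m$, let $B_\beta$ have center $(1/2,1/2)$ and radius function

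$$r_\beta(\theta)=\frac14+m^{-2}\sum_{i=0}^{m-1}\beta_i\,\chi(m\theta-2\pi i).$$

For a small $c=c(A)>0$, all the functions $f_\beta=c1_{B_\beta}$ lie in $\mathcal E^2(A)$. Changing $\beta_i$ adds or removes a set $H_i$. These sets are disjoint, have area $\asymp m^{-3}$, and lie in rectangles with sides $O(m^{-1})$ and $O(m^{-2})$.

For each $\theta$, the integral $\int(R1_{H_i})^2dt$ is at most the area of $H_i$ times the longest chord of the rectangle perpendicular to $u_\theta$. Thus, for $m\ge2$,

$$\|R1_{H_i}\|_2^2\lesssim m^{-3}\int_0^{2\pi}\min\big(m^{-1},m^{-2}/|\sin\theta|\big)\,d\theta\lesssim m^{-5}\log m.$$

The laws of $Y$ at neighboring vertices have Kullback–Leibler divergence $c^2\|R1_{H_i}\|_2^2/(2\varepsilon^2)$. This is at most 1 for a suitable $m\asymp(\varepsilon^{-2}\log(1/\varepsilon))^{1/5}$.

Assouad's lemma [16, Theorem 2.12] states that, when all such divergences are at most 1, every estimator of $\beta$ has expected Hamming error at least an absolute constant times $m$ at some vertex. Replacing $\tilde f$ by the nearest $f_\beta$ at most doubles its $L^2$ error. So the maximal risk is $\gtrsim m\cdot m^{-3}=m^{-2}$. □

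## 6. Discussion.

**6.1. *Other curvelet systems.*** The $\ell^1$ bound does not depend on ridgelets. Consider, at scale $n=2^s$, a system on the pattern of second-generation curvelets [3]:

$$\gamma_{\ell,k}(x)=n^{3/2}G_{s,\ell}\big(n^2x\cdot u_{\theta_\ell}-k_1,\ nx\cdot u_{\theta_\ell}^\perp-k_2\big),$$

where $k\in\mathbf Z^2$, $\theta_\ell=2\pi\ell/n$ and $0\le\ell<n$. Assume that the $\hat G_{s,\ell}$ are supported in a fixed compact subset of $\{\xi_1\ne0\}$, with uniformly bounded derivatives of each order. We claim that $\sum_{\ell,k}|\langle f,\gamma_{\ell,k}\rangle|\lesssim n^{-1/2}$ on $\mathcal E^2(A)$.

For $g\in C_0^\infty$, summing under the integral gives $\sum_k|\langle g,\gamma_{\ell,k}\rangle|\lesssim n^{3/2}\|g\|_1$. Put $d_\ell=n\,\tau\cdot u_{\theta_\ell}$. The operator $\partial_\tau$ multiplies $\hat G_{s,\ell}$ by $2\pi in\big(d_\ell\xi_1+(\tau\cdot u_{\theta_\ell}^\perp)\xi_2\big)$. Once $|d_\ell|$ exceeds a constant, this factor has size $\asymp n|d_\ell|$ on the support. Dividing by its square and integrating by parts then gives the bound $n^{3/2}(nd_\ell)^{-2}\|\partial_\tau^2g\|_1$. Summing over $\ell$, we obtain the analog of Lemma 1:

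$$\sum_{\ell,k}|\langle g,\gamma_{\ell,k}\rangle|\lesssim n^{-1/2}\big(n^2\|g\|_1+\|\partial_\tau^2g\|_1\big).$$

Lemma 2 used only that $\Psi$ is a Schwartz function with integral zero. We may therefore choose $\Psi$ so that $D_s\gamma_{\ell,k}=\gamma_{\ell,k}$. Take $g=w^2(n\cdot-q)D_sf$ and $\tau=\tau_q$. By (3.2) the bracket is $\lesssim\|h_q\|_{\tau_q}$, and summing over $q$ proves the claim.

**6.2. *Limits of the method.*** Theorem 1 is weaker than the weak-$\ell^{2/3}$ estimates, and it does not give the nearly $m^{-2}$ rate of $m$-term approximation. The Radon problem needs less because the noise grows with the scale, so that the risk concentrates near the single scale $2^s=\varepsilon^{-2/5}$. Theorems 2 and 3 differ by a factor $(\log(1/\varepsilon))^{4/5}$; we have not determined the exact logarithmic order of the minimax risk.

## APPENDIX: PROOF OF LEMMA 3

Call a quantity *negligible* if it is $O(n^{-p})$ for every $p$. We show that each energy in the lemma is negligible. Since the total energy is $\|f\|_2^2\lesssim1$, we may assume that $n$ is large.

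**A.1. *Spatial position.*** For coarse coefficients take $n=2^{s_0}$. Let $d_q$ be the distance from $q$ to $n^2Q_0$. An omitted index has $d_q>2n$, and $|\alpha_q|\lesssim n^2d_q^{-p}$ because $\Phi*\phi$ is a Schwartz function. For $t\ge n$, only $O(t^4)$ indices have $d_q\le t$. So the omitted energy is negligible.

If a fine index violates (ii), the support of $w(n\cdot-q)$ is at distance more than $(2-\sqrt2)/n>1/(2n)$ from $Q_0$. On that support, $D_sf=(\Psi_s1_{\{|x|>1/(2n)\}})*f$. By (2.4) and Young's inequality, all such indices together have energy at most

$$\|f\|_2^2\Big(\int_{|x|>n/2}|\Psi|\Big)^2,$$

which is negligible.

Only $O(n^2)$ values of $q$ remain. By (2.3), it suffices to fix one and to bound, uniformly in $q$, the ridgelet coefficients of $g=wh_q$ that violate (iii). Note that $\|h_q\|_\infty\lesssim1$ and $\|h_q\|_2\lesssim n$.

**A.2. *Ridge scale.*** The function $\hat h_q$ is supported in $n\cdot\operatorname{supp}\hat\Psi$. By (b), this set is at distance at least $cn$ from $\bigcup_{j\notin s+J}\Xi_j$, for a fixed $c>0$. On that union, $\hat g=(\hat w1_{\{|\xi|\ge cn\}})*\hat h_q$. By the inequalities of Bessel and Young, the coefficients with $j\notin s+J$ have energy at most

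$$\|h_q\|_2^2\Big(\int_{|\xi|\ge cn}|\hat w|\Big)^2,$$

which is negligible. From now on $j\in s+J$, so $2^j\asymp n$.

**A.3. *Ridge location.*** If $|k|>2^{j+1}$, then $|2^jx\cdot u_\theta-k|\ge|k|/4$ on $[-1,1]^2$. So (2.2) gives $|F_{j,k}|\lesssim n|k|^{-p}$. By Bessel's inequality on the circle, these coefficients have energy at most $\sum_{|k|>2^{j+1}}\|F_{j,k}\|_2^2$, which is negligible.

**A.4. *Angular scale.*** There remain $O(n)$ pairs $(j,k)$. Differentiating (2.2) gives $|F_{j,k}^{(p)}|\lesssim n^{p+1}$. If $i\ge j+s$, then $e=1$, and (2.1) gives

$$\sum_{i\ge j+s}\sum_\ell|\langle F_{j,k},v^1_{i,\ell}\rangle|\lesssim(n^2)^{1/2-p}\,n^{p+1}=n^{2-p}$$

for every $p\ge1$. So this energy is negligible as well. □
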